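# The Price of Laziness in Chasing Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antoniadis et al. showed that an algorithm for chasing convex bodies of some type can be converted, losing a constant factor, into an algorithm for chasing lazy convex bodies of that type. We show that the best constant valid for all types and all norms is exactly 3. For every $c\ge1$ and $\eta>0$ we construct a finite family of polytopes, in a high-dimensional space with the Manhattan distance, that can be chased $c$-competitively but whose lazy version has competitive ratio at least $3c-\eta$. Without convexity no constant suffices for deterministic algorithms. We give families of finite sets in Euclidean space with ratio $O(c)$ whose lazy versions have deterministic ratio $\Omega(c^2)$, matching the general upper bound of Bartal, Charikar and Indyk. We also show that, already in the plane, convex functions cannot be approximated within a universal constant factor by sums of lazy convex bodies.

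## 1 Introduction

We study two online problems in a finite-dimensional normed space with distance $\rho$. Each is specified by a starting point $p_0$ and a *type* $\mathcal T$, which is a family of nonempty closed sets.

**$\mathcal T$ Chasing:** Sets $F_1,F_2,\ldots\in\mathcal T$ arrive one at a time. After seeing $F_i$, the algorithm picks $p_i\in F_i$ and pays $\rho(p_{i-1},p_i)$.

**Lazy $\mathcal T$ Chasing:** Each set $F_i\in\mathcal T$ comes with a slope $\epsilon_i\ge0$. After seeing $(F_i,\epsilon_i)$, the algorithm picks any point $p_i$ and pays
$$\rho(p_{i-1},p_i)+\epsilon_i\,\rho(p_i,F_i).$$

An algorithm is $c$-competitive if its expected cost on every fixed input is at most $c$ times the optimal cost. As is usual in convex body chasing, there is no additive constant unless we say so. We ask how much larger the optimal competitive ratio of the lazy problem can be.

### 1.1 The History

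*Convex Body Chasing:* The problems go back to Friedman and Linial [12]. Antoniadis et al. [1, Lemma 1] proved that for every convex type, laziness costs at most a constant factor. Their algorithm passes a random sample of the requests to the non-lazy algorithm and, following [5], stays at the expected position of the result. The reduction preserves the type, which is what allows them to use it for chasing subspaces.

Finite ratios for all convex bodies were later obtained in [8] and improved to $O(d)$ in dimension $d$ in [3, 14]. A lower bound of $\Omega(d)$ holds in every norm [9]. Sellke's upper bounds [14] are $d$ for convex bodies and $d+1$ for convex functions, which include lazy convex bodies. This might suggest that laziness costs only an additive constant.

*Relaxed Task Systems:* When all slopes equal $1/D$, Lazy $\mathcal T$ Chasing is a *relaxed task system*. In that setting Awerbuch, Azar and Bartal [4] used sampling to obtain randomized algorithms that lose a factor of at most 3, extending Westbrook's coin-flipping algorithm for page migration [15]. Bartal, Charikar and Indyk [6] showed that a deterministic $c$-competitive algorithm gives a deterministic $O(c^2)$-competitive algorithm for the relaxed system. See [7] for the general connection between randomized and deterministic bounds.

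*Lower Bounds:* Chasing points is 1-competitive, while chasing lazy points on a line has ratio 2 (see [2, 5, 10]). To our knowledge, this is the largest published loss for a convex type. Points with a small common slope cannot give a loss of 3, since Westbrook's best algorithm for them has ratio tending to $(3+\sqrt5)/2$ [15]. We know of no earlier example showing that the quadratic loss in [6] is necessary.

*Convex Functions:* A second reduction [1, Lemma 2] rests on the claim that every convex function is within a constant factor of a sum of lazy convex bodies. An error in this reduction was later reported [13]. A different reduction, which adds one dimension, appears in [8].

### 1.2 Our Results

In Section 2 we record the known upper bound of $3c$ for convex types, and a lemma that confines a lazy algorithm to a prescribed set.

In Section 3 we prove our main result, that the factor 3 cannot be improved for any value of $c$. For all $c\ge1$ and $\eta>0$ there is a finite type of polytopes, under the Manhattan distance, that can be chased $c$-competitively and whose lazy version has ratio at least $3c-\eta$. The bound applies to all online algorithms, whether or not they use sampling. In particular, a type that can be chased *optimally* online can have lazy ratio arbitrarily close to 3.

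In Section 4 we show that convexity cannot be dropped from the deterministic reduction. For each integer $k\ge2$ there is a type of finite sets in a Euclidean space with deterministic ratio at most $15k$ and deterministic lazy ratio at least $k^2/2$. So the bound of [6] is tight up to a constant factor.

In Section 5 we show that the approximation claim behind [1, Lemma 2] is false in the Euclidean plane. A maximum of $n$ lazy half-planes can require a factor arbitrarily close to $n$. This rules out that method of proof, but not the conclusion of the lemma.

The types in Sections 3 and 4 are built for the purpose, and their dimension is large. We do not determine the worst loss for convex types under the Euclidean distance, which lies between 2 and 3.

## 2 Reductions

In this section we give the upper bound in Lemma 1, and in Lemma 2 a tool used in both lower bounds. Lemma 1 is the argument of [1] with the sampling rate of [4].

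**Lemma 1.** *If the sets in $\mathcal T$ are convex and $\mathcal T$ Chasing has a $c$-competitive algorithm $A$, then Lazy $\mathcal T$ Chasing has a deterministic $3c$-competitive algorithm.*

*Proof.* Pass $F_i$ to $A$ independently with probability $\pi_i=\min\{1,\epsilon_i/2\}$, and follow $A$. Let $m_i$ be the distance that $A$ would move if given $F_i$. It is independent of the $i$th coin, and is at least the current distance to $F_i$. So step $i$ has expected cost at most
$$(\pi_i+(1-\pi_i)\epsilon_i)\,\mathbb E[m_i]\le3\pi_i\,\mathbb E[m_i].$$
The total is thus at most three times the expected cost of $A$.

The sampled requests can be served by following the optimal lazy solution $(p_i^\star)$ and making a round trip to each sampled set. The $i$th trip has expected length $2\pi_i\rho(p_i^\star,F_i)\le\epsilon_i\rho(p_i^\star,F_i)$. So the expected optimum of the sample is at most the lazy optimum. Finally, all costs are convex, so staying at the expected position does not increase them. □

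**Lemma 2.** *Let $\epsilon=1/D$ for a positive integer $D$, and let $V$ be a closed set containing $p_0$. Suppose that round $t$ consists of a request $(F_t,\epsilon)$ followed by $2D$ copies of $(V,\epsilon)$. For every deterministic online algorithm there are points $z_t\in V$, with $z_0=p_0$ and $z_t$ determined by $F_1,\ldots,F_t$, such that its cost in the first $T$ rounds is at least*
$$\sum_{t=1}^T\bigl((1-\epsilon)\rho(z_{t-1},z_t)+\epsilon\rho(z_{t-1},F_t)\bigr).\tag{1}$$

*Proof.* Let $p_t$ be the algorithm's response to $(F_t,\epsilon)$. Among its responses to the following $2D$ requests, let $p'_t$ be closest to $V$, and put $p'_0=p_0$. Let $z_t$ be a point of $V$ nearest to $p'_t$, and let $d_t=\rho(p'_t,z_t)$. The cost is at least the sum over $t$ of
$$\begin{aligned}
&\rho(p'_{t-1},p_t)+\rho(p_t,p'_t)+\epsilon\rho(p_t,F_t)+2d_t\\
&\qquad\ge(1-\epsilon)\rho(p'_{t-1},p'_t)+\epsilon\rho(p'_{t-1},F_t)+2d_t\\
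&\qquad\ge(1-\epsilon)\rho(z_{t-1},z_t)+\epsilon\rho(z_{t-1},F_t)+d_t-d_{t-1}.
\end{aligned}$$
Both steps use the triangle inequality. The last two terms telescope, and $d_0=0$. □

## 3 Polytope Chasing

In this section we show that Lemma 1 is optimal. We first build an example in a graph, and then take convex hulls in $\ell_1$. Convex hulls of graph requests are also used in [9], with a different embedding and for a different purpose.

**Overview:** The graph has a public part and many hidden branches. In the public part, every move costs 4 plus a small fraction of an outstanding debt, and the move pays off that fraction. On the hard input, debt accrues at rate 1 per unit of slope.

A lazy algorithm that moves $\theta$ times per unit of slope settles at a distance of about $4+1/\theta$ from the requests. It therefore pays about $(1+\theta)(4+1/\theta)\ge9$ per unit of slope. The adversary uses a hidden branch, where it pays $1/c$ for movement and $2/c$ for service. The main difficulty is to keep the non-lazy ratio at most $c$ on *every* request sequence, including sequences that backtrack.

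**Parameters:** Fix $c\ge1$ and integers $D\ge3$ and $T\ge1$. Let $\epsilon=1/D$ and $N=DT^2$, and choose an integer $W\ge1$ with $T(1-\epsilon)^W\le1$. Put
$$q_j=\epsilon^2(1-\epsilon)^j\quad(0\le j<W),\qquad q_j=0\quad(j\ge W).$$
This sequence is nonincreasing and has sum at most $\epsilon$.

A *word* is a nonempty string of length at most $T$ over $\{1,\ldots,N\}$. Write $\operatorname{pre}(v)$ for the set of nonempty prefixes of a string $v$, including $v$ itself. A pair $(u,v)$ *touches* the word $e$ if $e\in\operatorname{pre}(u)\cup\operatorname{pre}(v)$.

**The public part:** Each public vertex $x$ has a label and, for every word $e$, a counter $n_e(x)\in\{0,\ldots,W\}$. A string $v$ is *exhausted* at $x$ if $n_e(x)=W$ for all $e\in\operatorname{pre}(v)$. We start with a root $o$, which has the empty label and zero counters, and apply two rules.

- Let $x$ be a public vertex with label $u$. For each word $v\ne u$ such that $u$ and $v$ are not both exhausted at $x$, create a child $y$ labeled $v$. Set $n_e(y)=\min\{n_e(x)+1,W\}$ if $(u,v)$ touches $e$, and $n_e(y)=n_e(x)$ otherwise. The edge $xy$ has length $4+\sum_e q_{n_e(x)}$, where the sum is over the touched words.
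- If the label of a new child $y$ is exhausted at $y$, create one *twin* of $y$ for every other word exhausted at $y$. The twin has that word as its label, and has the counters of $y$. Join $y$ and its twins pairwise by edges of length 4.

Twins also get children by the first rule. The sum of the counters increases from parent to child, so the process is finite.

We call the public edges *hops*, and say that a hop touches $e$ if its pair of labels does. If a hop touches $e$, then the two values of $n_e$ at its ends are $n$ and $\min\{n+1,W\}$ for some $n$, and we call $q_n$ its *$e$-share*. Otherwise the two values agree, and its $e$-share is zero. The construction has the following properties.

- **(P1)** The length of a hop is 4 plus the sum of its shares. A hop that touches $e$ and has $x$ as an end has $e$-share at least $q_{n_e(x)}$.
- **(P2)** From every public vertex there is a hop to every word other than its own label, along which each touched counter below $W$ increases by one.
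- **(P3)** If a public vertex $x$ is labeled $v$, then $n_v(x)\ge1$.

**The hidden branches:** For each word $\omega$ of length $T$, add a path $o,h_{\omega,0},h_{\omega,1},\ldots,h_{\omega,T}$. Its first edge, the *gate*, has length 9. For $t\ge1$, let $\omega|t$ be the prefix of $\omega$ of length $t$. The edge $h_{\omega,t-1}h_{\omega,t}$ has length $\epsilon/c$, and is called a *spine edge of* $\omega|t$. Attach to $h_{\omega,t}$ a leaf labeled $\omega|t$, by an edge of length $2/c$. The vertices $h_{\omega,t}$ have no label, and all hidden vertices have zero counters.

Call the resulting graph $G$, and let $\rho$ be its shortest-path distance. For each word $v$, let $F_v$ be the set of vertices labeled $v$.

**Lemma 3.** *Starting from $o$, the sets $F_v$ can be chased in $G$ by a deterministic $c$-competitive algorithm.*

*Proof.* The algorithm ignores a request for its current label, and otherwise takes the hop given by (P2). Let $v_1,\ldots,v_m$ be the requests that it does not ignore, and let $v_0$ be empty. Let $k_e$ be the number of pairs $(v_{i-1},v_i)$ that touch $e$. The algorithm pays at most
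$$4m+\sum_e\sum_{j<k_e}q_j.\tag{2}$$

Now multiply the lengths of all spine edges and leaf edges by $c$. It suffices to show that every walk from $o$ that visits $F_{v_1},\ldots,F_{v_m}$ in order has length at least (2) in the new lengths. Cut the walk at these visits into $m$ segments.

Each segment joins two vertices with different labels. So it contains a hop, a gate, or two leaf edges. This accounts for $4m$ without using any share or any spine edge.

Next fix a word $e$. If the walk uses a spine edge of $e$, that edge contributes $\epsilon\ge\sum_jq_j$. Otherwise the walk visits no hidden leaf whose label has $e$ as a prefix. Then each of the $k_e$ segments whose pair touches $e$ has an end at a public vertex whose label has $e$ as a prefix. The edge of the segment at that end is a hop that touches $e$. So the walk traverses such hops at least $k_e$ times.

The counter $n_e$ starts at zero and changes only on these traversals, each time by at most one. By (P1), the $(j+1)$st traversal has $e$-share at least $q_j$. In both cases $e$ accounts for at least $\sum_{j<k_e}q_j$, and different words use different parts of the length. □

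**The potential function:** For a vertex $x$ and a word or empty string $v$, define
$$\mu_v(x)=\sum_{e\in\operatorname{pre}(v)}\epsilon^2(1-\epsilon)^{n_e(x)},\qquad
\Phi_v(x)=\frac1\epsilon\int_0^{\mu_v(x)}(5-s)^+\,ds.$$
Note that $0\le\Phi_v\le25/(2\epsilon)$. Say that a word $v$ is *fresh* at $x$ in either of two cases: $x$ is public and $n_v(x)=0$, or $x$ lies in a hidden branch $\omega$ with $v\notin\operatorname{pre}(\omega)$.

**Lemma 4.** *Let $v$ be a word, and let $u$ be $v$ without its last letter.*

*(a) For all vertices $x,y$, we have $(1-\epsilon)|\Phi_v(x)-\Phi_v(y)|\le\rho(x,y)$.*

*(b) If $v$ is fresh at $x$, then $\epsilon\rho(x,F_v)+\Phi_v(x)-\Phi_u(x)\ge\epsilon(9-\epsilon)$.*

*Proof.* For (a) it suffices to consider one edge $xy$. Counters change only along hops, so assume that $xy$ is a hop and that $x$ has the smaller counters. Let $r$ be the sum of its $e$-shares over $e\in\operatorname{pre}(v)$. Then $\mu_v(y)=\mu_v(x)-\epsilon r$ and $r\le\mu_v(x)$. Hence $\mu_v(y)\ge r'$, where $r'=(1-\epsilon)r$. Since the integrand is nonincreasing,
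$$0\le(1-\epsilon)(\Phi_v(x)-\Phi_v(y))\le r'(5-r')^+\le4+r'.$$
The last inequality follows from $(r'-2)^2\ge0$. By (P1), $4+r'$ is at most the length of the hop.

For (b), write $\mu=\mu_v(x)$. As $n_v(x)=0$, we have $\mu_u(x)=\mu-\epsilon^2$, and so
$$\Phi_v(x)-\Phi_u(x)\ge\epsilon(5-\mu)^+.\tag{3}$$

Consider a path from $x$ to $F_v$. If it uses a gate, its length is at least 9. If it does not, then by freshness $x$ is public and the path consists of hops. It is nonempty by (P3), and its last hop touches every $e\in\operatorname{pre}(v)$. For each such $e$, the first hop that touches $e$ starts at a vertex with counter $n_e(x)$. By (P1), the path has length at least
$$4+\sum_{e\in\operatorname{pre}(v)}q_{n_e(x)}\ge4+\mu-T\epsilon^2(1-\epsilon)^W\ge4+\mu-\epsilon.$$
Thus $\rho(x,F_v)\ge\min\{9,4+\mu\}-\epsilon$. Combining this with (3) proves (b), because $\min\{9,4+\mu\}+(5-\mu)^+=9$. □

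**Lemma 5.** *Let $\omega$ be a uniformly random word of length $T$, and let $v_t=\omega|t$. Suppose that a randomized algorithm starts at $x_0=o$ and chooses a vertex $x_t$ after seeing $v_1,\ldots,v_t$. Then*
$$C=\sum_{t=1}^T\bigl(\rho(x_{t-1},x_t)+\epsilon\rho(x_{t-1},F_{v_t})\bigr)$$
*satisfies $\mathbb E[C]\ge(1-\epsilon)^2L$, where $L=\epsilon(9-\epsilon)T-25/(2\epsilon)$.*

*Proof.* Let $x$ be a vertex with $\rho(o,x)\le9\epsilon T$. We claim that at most $T$ words of any given length are not fresh at $x$. This is clear if $x$ is hidden. If $x$ is public, it is reached from $o$ by at most $9\epsilon T/4\le T$ hops. A word with a nonzero counter at $x$ must be a prefix of a label on this path, and the claim follows.

The last letter of $v_t$ is uniform and independent of $(v_{t-1},x_{t-1})$. So, with probability at least $1-T^2/N=1-\epsilon$, the following holds for every $t$: either $\rho(o,x_{t-1})>9\epsilon T$, or $v_t$ is fresh at $x_{t-1}$.

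Assume this event. If the first alternative ever occurs, then $C\ge9\epsilon T\ge L$. Otherwise Lemma 4 gives, with $v_0$ empty,
$$\begin{aligned}
\frac{C}{1-\epsilon}&\ge\sum_{t=1}^T\bigl(\Phi_{v_t}(x_{t-1})-\Phi_{v_t}(x_t)+\epsilon\rho(x_{t-1},F_{v_t})\bigr)\\
&\ge\sum_{t=1}^T\bigl(\epsilon(9-\epsilon)+\Phi_{v_{t-1}}(x_{t-1})-\Phi_{v_t}(x_t)\bigr)\ \ge\ L.
\end{aligned}$$
Since $C\ge0$ always, the lemma follows. □

**Theorem 1.** *For every $c\ge1$ and $\eta>0$ there are a dimension $d$ and a finite type $\mathcal T$ of polytopes in $(\mathbb R^d,\|\cdot\|_1)$ with the following properties, for the origin as starting point.*

*(a) $\mathcal T$ Chasing has a deterministic $c$-competitive algorithm.*

*(b) Every randomized algorithm for Lazy $\mathcal T$ Chasing has competitive ratio at least $3c-\eta$, even if all slopes have one common value.*

*Proof.* Take $T=D^3$, with $D$ large. Replace each clique of twins in $G$ by a star with edges of length 2. This gives a tree and preserves the distances between vertices of $G$. Use one coordinate for each tree edge. Map a vertex $x$ to the vector $\iota(x)$ that records the lengths of the edges on the path from $o$ to $x$, and is zero elsewhere.

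For a probability distribution $p$ on the vertices of $G$, let $\iota(p)=\sum_xp(x)\iota(x)$. The standard formula for transportation cost on a tree (see [11]) states that
$$\|\iota(p)-\iota(p')\|_1=\min\mathbb E[\rho(x,x')],\tag{4}$$
where the minimum is over all couplings of $x\sim p$ and $x'\sim p'$.

Let $K_v$ be the convex hull of $\iota(F_v)$, and let $\Delta$ be the convex hull of the images of all vertices of $G$. The type $\mathcal T$ consists of $\Delta$ and the sets $K_v$. By (4), the distance from $\iota(p)$ to $K_v$ is $\mathbb E_{x\sim p}[\rho(x,F_v)]$. Also by (4), any sequence of points $\iota(p_t)$ in $\Delta$ can be turned, online, into random vertices $x_t\sim p_t$ with the same expected movement, by chaining optimal couplings.

For (a), run the algorithm of Lemma 3 through $\iota$, and ignore requests for $\Delta$. By the previous paragraph, a feasible solution for the sets $K_v$ gives a random feasible solution for the sets $F_v$ with the same expected cost. So the optimum has not decreased.

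For (b), draw $\omega$ as in Lemma 5. In round $t$, request $(K_{v_t},\epsilon)$ and then $2D$ copies of $(\Delta,\epsilon)$. Fix the algorithm's random bits, apply Lemma 2 with $V=\Delta$, and turn the points $z_t$ into random vertices $x_t$. By (1) and Lemma 5, the expected cost of the algorithm is at least
$$(1-\epsilon)^3L\ge(1-\epsilon)^3(9-14\epsilon)D^2.$$
The adversary spends round $t$ at $\iota(h_{\omega,t})\in\Delta$. It pays 9 for the gate, and in each round at most $\epsilon/c$ for movement and $2\epsilon/c$ for service. Its total is at most $9+3D^2/c$. The ratio of the two bounds tends to $3c$ as $D\to\infty$. □

**Corollary 1.** *For every $c\ge1$, the supremum of the optimal lazy ratio, over all finite-dimensional normed spaces and all convex types that can be chased $c$-competitively, is exactly $3c$.*

*Proof.* Combine Lemma 1 and Theorem 1. □

*Remark.* The gap is not a start-up effect. Allow words of all finite lengths over a countable alphabet, give every word a hidden branch, and take $W=\infty$, so that there are no twins. Then $G$ is one countable tree, depending only on $c$ and $\epsilon$. Lemmas 3 and 4 hold in it unchanged, and Lemma 5 holds for every $T$, with letters drawn from $\{1,\ldots,DT^2\}$. Letting $T\to\infty$ shows that, on this tree, the ratio $(3-O(\epsilon))c$ cannot be beaten even with an additive constant.

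## 4 Finite Set Chasing

In this section we show that without convexity, laziness can square the deterministic competitive ratio. The distance is Euclidean.

**Overview:** The online algorithm must hold a supply of tokens, and a request may declare some tokens spoiled. The adversary is charged for a spoiled token only when that token is requested. A non-lazy algorithm holds tokens from recent requests, so spoiling them is expensive for the adversary. In the lazy problem this charge is multiplied by the small slope, and the adversary can afford to spoil whatever the algorithm holds.

**Construction:** Fix an integer $k\ge2$, and let
$$w=2k^2,\qquad\epsilon=\frac1{4k^5},\qquad T=20k^8,\qquad N=2wT.$$
The *tokens* are $1,\ldots,N$. Let $\Omega$ be the family of sets of at most $N/2$ tokens. A *name* is a pair $r=(a,B)$, where $a$ is a token and $B\in\Omega$. The space has an orthonormal basis with one vector $\mathbf e_a$ for each token, one vector $\mathbf e_r$ for each name, and one vector $\mathbf e_\omega$ for each $\omega\in\Omega$.

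A *supply* is a sum $S$ of $w$ token vectors, with repetitions allowed. It is *spoiled* for $r=(a,B)$ if at least $k^2$ of its $w$ tokens lie in $B$. The set $F_r$ consists of the following points.

- For each supply $S$, the *public* point $S+h\,\mathbf e_r$. Here $h=k$ if $S$ is spoiled for $r$, and $h=1$ otherwise.
- For each $\omega\in\Omega$ with $B\subseteq\omega$, the *hidden* point $k^2\mathbf e_\omega+h\,\mathbf e_r$. Here $h=1$ if $a\in\omega$, and $h=1/k$ otherwise.

We call $h$ the *height* of the point. *Branch* $\omega$ consists of the hidden points defined with $\omega$, together with their *center* $k^2\mathbf e_\omega$. Let $V$ be the union of all the sets $F_r$ and all centers. Distinct points of $V$ are at distance at least $1/k$.

The type $\mathcal T$ consists of $V$ and the sets $F_r$. The starting point is any public point with name $r_0=(1,\emptyset)$.

**Theorem 2.** *For this type, $\mathcal T$ Chasing has a deterministic $15k$-competitive algorithm. Every deterministic algorithm for Lazy $\mathcal T$ Chasing has competitive ratio at least $k^2/2$, even if all slopes equal $\epsilon$ and an additive constant is allowed.*

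*Proof.* **Algorithm:** Keep the $w$ tokens of the current supply in a queue. Ignore any request that contains the current position. On any other request $F_{(a,B)}$, drop the oldest token, append $a$, and move to the public point of $F_{(a,B)}$ with the new supply.

**Analysis:** Let $r_i=(a_i,B_i)$, for $1\le i\le m$, be the names of the requests that are not ignored, and assume $m\ge1$. Let $E$ be the number of indices $i$ for which the new supply is spoiled for $r_i$. Each move costs at most $\sqrt2$ plus the old and new heights. So the algorithm pays at most $5m+2kE$.

Let $y_0,\ldots,y_m$ be an optimal solution for these requests, and let $\mathrm{Opt}$ be its cost. Since $r_i\ne r_{i-1}$, step $i$ is at least as long as the height of $y_i$. In particular, $m\le k\,\mathrm{Opt}$.

Call a step *heavy* if its length is at least 1, and *long* if its length is at least $k^2$. There are at most $\mathrm{Opt}$ heavy steps and at most $\mathrm{Opt}/k^2$ long steps. Every step that enters a branch is long. The indices $i$ counted by $E$ fall into three cases.

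In the first case $y_i$ is public. Then step $i$ is heavy, so there are at most $\mathrm{Opt}$ such indices.

In the second case $y_i$ is hidden and some step $j$ with $i-w<j\le i$ is long. There are at most $w\,\mathrm{Opt}/k^2=2\,\mathrm{Opt}$ such indices.

In the remaining case $i>w$, because $y_0$ is public, and $y_{i-w},\ldots,y_i$ lie in one branch $\omega\supseteq B_i$. The supply consists of the tokens $a_j$ with $i-w<j\le i$. At least $k^2$ of them lie in $B_i\subseteq\omega$, and the corresponding steps $j$ are heavy. Each heavy step is used by at most $w$ indices $i$, so again there are at most $2\,\mathrm{Opt}$ such indices.

Hence $E\le5\,\mathrm{Opt}$, and the algorithm pays at most $15k\,\mathrm{Opt}$.

**Lower bound:** We use rounds as in Lemma 2, grouped into phases of $T$ rounds. The adversary maintains a set $B$ of tokens, which is emptied at the start of each phase. Before round $t$ it looks at $z=z_{t-1}$.

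- If $z$ is public, it adds all tokens in the supply of $z$ to $B$.
- If $z$ is in branch $\omega$ and $B\subseteq\omega$, it adds one token outside $\omega$ to $B$.

Throughout, $|B|\le wT=N/2$. The adversary then requests $F_r$ with $r=(a,B)$. It chooses $a$ so that $z\notin F_r$ and $a$ was not the first component of an earlier request in this phase. This excludes at most $T<N$ tokens.

We claim that $\rho(z,F_r)\ge k$. If $z$ is in branch $\omega$, then $B\not\subseteq\omega$, so all points of $F_r$ differ from $z$ by $k^2$ in coordinate $\omega$. Now let $z$ be public, and consider a point of $F_r$.

- If the point is hidden, it is at distance at least $k^2$ from $z$.
- If it is public with a spoiled supply, it differs from $z$ by $k$ in coordinate $r$.
- Otherwise its supply has more than $k^2$ tokens outside $B$, where $z$ has none. These coordinates are integers, so the squared distance exceeds $k^2$.

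This proves the claim. Let $\Lambda$ be the sum of $\rho(z_{t-1},z_t)$ over one phase. The phase contributes to (1) at least
$$A=(1-\epsilon)\Lambda+\epsilon kT,\qquad\text{where }\epsilon kT=5k^4.$$

The set $B$ grows only in the first round of the phase or after $z$ has changed, and $z$ changes at most $k\Lambda$ times. So the final value $\omega$ of $B$ has size at most $w(k\Lambda+1)$. An offline solution moves to the center of branch $\omega$ at the start of the phase, which costs at most $4k^2$, and stays there. It is within $1/k$ of the requested set in all but at most $|\omega|$ rounds, and within 1 in those rounds. Its cost $O$ for the phase therefore satisfies
$$k^2O\le4k^4+\epsilon kT+2\epsilon k^4(k\Lambda+1)\le5k^4+\epsilon kT+\Lambda/2\le2A.$$
Summing over arbitrarily many phases gives the lower bound, and makes any additive constant irrelevant. □

## 5 Approximating Convex Functions

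In this section we identify a lazy convex body $(K,\epsilon)$ in the Euclidean plane with the function $\epsilon\rho(\cdot,K)$. A maximum of $n$ such functions is within a factor $n$ of their average. We show that no sum of lazy convex bodies does better in general, even when a small additive error is allowed.

**Theorem 3.** *For every $n\ge1$ and $\eta>0$ there are a maximum $f$ of $n$ lazy half-planes and a number $\zeta>0$ with the following property. If $g=\sum_i\epsilon_i\rho(\cdot,K_i)$ is a finite sum of lazy convex bodies, $\lambda\ge1$, and*
$$g\le f+\zeta\quad\text{and}\quad f\le\lambda g+\zeta\quad\text{on }\mathbb R^2,$$
*then $\lambda\ge n-\eta$.*

*Proof.* Let $R>2$ be large. For $1\le j\le n$, put $v_j=(R^j,R^{-j})$ and $s_j=\|v_j\|$. Let $\nu_j=v_j/s_j$, and let $\tau_j$ be a unit vector orthogonal to $\nu_j$. Note that $s_j/s_{j+1}\le2/R$. Define
$$f(x)=\max_j\,(1+\langle v_j,x\rangle)^+.$$
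The $j$th term is a lazy half-plane of slope $s_j$, and $f(0)=1$.

At the point $p_j=-\frac12(R^{-j},R^j)$ we have
$$1+\langle v_l,p_j\rangle=1-\tfrac12(R^{l-j}+R^{j-l}),$$
which is zero for $l=j$ and negative otherwise. So there is an $r>0$ such that, for all $j$, we have $f(p_j\pm r\tau_j)=0$ and $f(p_j+t\nu_j)=s_jt$ for $0\le t\le r$. Take $t>0$ small, and let $\zeta=t^3$ and $y_j=p_j+t\nu_j$. Constants in $O(\cdot)$ depend only on $n$, $R$ and $r$.

Call an index $i$ *good* if all $2n$ points $p_j\pm r\tau_j$ are within $t^2$ of $K_i$. Since $g\le t^3$ at these points, the other indices have total slope at most $2nt$. Let $I_j$ be the set of good indices $i$ with $y_j\notin K_i$, and let $w_j=\sum_{i\in I_j}\epsilon_i$. Using $\rho(y_j,K_i)\le t+\rho(p_j,K_i)$ and $g(p_j)\le t^3$, we get
$$\frac{s_jt-t^3}{\lambda}\le g(y_j)\le t(w_j+2nt)+t^3.$$
Hence
$$w_j\ge s_j/\lambda-O(t).\tag{5}$$

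For $i\in I_j$, choose a unit vector $u$ with $\langle u,x-y_j\rangle\le0$ for all $x\in K_i$. Since $i$ is good,
$$r|\langle u,\tau_j\rangle|-t\langle u,\nu_j\rangle\le t^2.$$
Thus $|\langle u,\tau_j\rangle|=O(t)$ and $\langle u,\nu_j\rangle\ge-t$, which forces $u=\nu_j+O(t)$. As $\langle\nu_j,p_j\rangle=-1/s_j$, it follows that
$$\rho(0,K_i)\ge\langle u,-y_j\rangle\ge(1-O(t))/s_j.\tag{6}$$

Let $b_j=1/s_j-1/s_{j+1}>0$, with $1/s_{n+1}=0$. For each $i$, the sum of $b_j$ over those $j$ with $i\in I_j$ is at most $1/s_l$, where $l$ is the smallest such $j$. So (6) gives
$$(1-O(t))\sum_jb_jw_j\le g(0)\le1+t^3.$$
Since $\sum_jb_js_j\ge n-2n/R$, inequality (5) now yields $(n-2n/R)/\lambda\le1+O(t)$. Choosing $R$ large and then $t$ small completes the proof. □

## References

1. A. Antoniadis, N. Barcelo, M. Nugent, K. Pruhs, K. Schewior, and M. Scquizzato. Chasing convex bodies and functions. In *LATIN*, 2016.
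2. A. Antoniadis and K. Schewior. A tight lower bound for online convex optimization with switching costs. In *WAOA*, 2017.
3. C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang. Chasing convex bodies with linear competitive ratio. *J. ACM*, 68(5), 2021.
4. B. Awerbuch, Y. Azar, and Y. Bartal. On-line generalized Steiner problem. *Theor. Comput. Sci.*, 324:313–324, 2004.
5. N. Bansal, A. Gupta, R. Krishnaswamy, K. Pruhs, K. Schewior, and C. Stein. A 2-competitive algorithm for online convex optimization with switching costs. In *APPROX*, 2015.
6. Y. Bartal, M. Charikar, and P. Indyk. On page migration and other relaxed task systems. *Theor. Comput. Sci.*, 268(1):43–66, 2001.
7. S. Ben-David, A. Borodin, R. Karp, G. Tardos, and A. Wigderson. On the power of randomization in on-line algorithms. *Algorithmica*, 11:2–14, 1994.
8. S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke. Competitively chasing convex bodies. In *STOC*, 2019.
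9. N. Christianson. A linear lower bound for convex body chasing in every norm. arXiv:2610.32670, 2026.
10. M. Chrobak, L. L. Larmore, N. Reingold, and J. Westbrook. Page migration algorithms using work functions. *J. Algorithms*, 24(1):124–157, 1997.
11. S. N. Evans and F. A. Matsen. The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples. *J. R. Stat. Soc. B*, 74(3):569–592, 2012.
12. J. Friedman and N. Linial. On convex body chasing. *Discrete & Computational Geometry*, 9:293–321, 1993.
13. K. Pruhs. Errata. Author's web page, 2018.
14. M. Sellke. Chasing convex bodies optimally. In *SODA*, 2020.
15. J. Westbrook. Randomized algorithms for multiprocessor page migration. *SIAM J. Comput.*, 23(5):951–965, 1994.
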